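\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\Large\bf Almost everywhere well-posedness of the\\ accelerated differential inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo proved that the accelerated differential inclusion has an energy-conserving solution for a closed convex objective whose domain has interior points. With no further assumption, we show that for almost every initial state this solution is unique, depends continuously on the data, and has locally finitely many impacts, all of them mirror reflections. For every interior initial state, it is unique for a generic perturbation. For finite objectives, almost every solution is Lipschitz stable. As a consequence, two inexact accelerated proximal algorithms approximate it with the optimal order one, without any smoothness of the objective.
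\end{abstract}

\section{Introduction}
This paper concerns the well-posedness of the accelerated differential inclusion
\begin{equation}\label{eq:ADI}
\gamma x''+(\mu+\gamma)x'+\partial f(x)\ni\xi,\qquad \gamma'=\mu-\gamma,\quad\gamma(0)=\gamma_0>0,
\end{equation}
introduced by Luo \cite{Luo}. Here $f$ is a proper closed convex function on $\HH=\R^n$ with convexity modulus $\mu\ge0$, and $\xi$ is a perturbation. As in \cite{Luo}, $f$ has a minimizer $x^*$ and $\Omega:=\operatorname{int}\dom f$ is nonempty. We normalize $f(x^*)=0$.

Theorems 2.1--2.3 of \cite{Luo} state that \eqref{eq:ADI} has an energy-conserving solution along which a Lyapunov function decays. This solution is the limit of a subsequence of Moreau--Yosida approximations. Those theorems do not say whether the data determine the solution, whether it is stable, or whether the algorithms derived from \eqref{eq:ADI} approximate it.

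Existence theory for such inclusions goes back to Schatzman \cite{Sch} and Paoli \cite{Pao}; see \cite{ACR,AAD} for models from optimization. Uniqueness can fail \cite{Sch}, and the positive results we know require special structure. Percivale \cite{Per} and Ballard \cite{Bal} treat impact problems with analytic data. Carriero and Pascali \cite{CP} prove uniqueness for generic forces in the one-dimensional bounce problem; see also \cite{BP} for smooth obstacles. For billiards and particle systems, flux estimates show that almost every orbit can be continued for all time \cite{Hal,MPPP}.

If $f$ is finite, then $\nabla f$ has locally bounded variation, and the theory of Bouchut \cite{Bou} and Ambrosio \cite{Amb} gives a unique flow \emph{among flows with bounded compression}. This is weaker than uniqueness of trajectories. Indeed, some divergence-free Sobolev fields have several trajectories through each point of a set of positive measure \cite{BCD}. The almost everywhere uniqueness theorems of \cite{CC,BCD} need the derivative of the field to lie in $L^p$ with $p$ above the dimension, or in the borderline Lorentz space. They cover neither kinks of $f$ nor constraints.

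We prove that, for \emph{every} $f$ admitted in \cite{Luo}, the solution is unique among all energy-conserving solutions for almost every initial state (Theorem \ref{thm:main}). The domain may have a dense set of corners, and $f$ and $\nabla f$ may blow up at its boundary. For a prescribed interior initial state, uniqueness holds for generic $\xi$ (Theorem \ref{thm:generic}). The decay estimate holds for all solutions and all times (Theorem \ref{thm:decay}). To our knowledge, Theorem \ref{thm:main} is new even for $x''+\partial f(x)\ni0$.

Several ideas are borrowed. Measures on paths are used as in \cite{Amb}, and the count of impacts is a version of the flux argument for billiards. Comparing an arbitrary trajectory with a typical one is the strategy of \cite{CC,BCD}. What we add is an estimate for the oscillation of $\partial f$ along typical paths that holds up to $\partial\Omega$, and a uniqueness criterion for second-order inclusions that matches it.

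On the algorithmic side, the rates in \cite{Luo} and the recent convergence results for inexact FISTA \cite{Sal} concern a growing number of iterations. We leave those rates unchanged and study the link between the algorithms and the model. For smooth $f$, Nesterov's method converges to its differential equation as the step size vanishes \cite{SBC}. For every finite convex $f$, we show that almost every solution is Lipschitz stable against all approximate solutions (Theorem \ref{thm:lip}). Both algorithms of \cite{Luo} then converge to it with order one (Theorem \ref{thm:algo}). The closest earlier estimate is the Lipschitz regularity on large sets of flows of $W^{1,p}$ fields, $p>1$ \cite{CD}. Our proof is a covering argument in which position and velocity are scaled differently, a device also found in \cite{Bou,BBC}.

We write $K=\overline\Omega$, $N_K$ for its normal cone, $B(a,r)$ for an open ball, and $|A|$ for Lebesgue measure. Local function spaces in time refer to bounded intervals of $[0,\infty)$. Velocities of bounded variation are taken right-continuous. The constants $c,C>0$ may change from line to line. If $\overline B(a,r)\subset\Omega$, we set
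\[
\osc(a,r):=\operatorname{diam}\partial f\big(\overline B(a,r)\big).
\]
This function is upper semicontinuous, hence Borel, and it is nondecreasing in $r$.

Section \ref{sec:well} proves uniqueness and decay. Section \ref{sec:algo} treats stability and the algorithms, and Section \ref{sec:ex} gives examples that delimit the results. The estimates on convex functions are collected in Appendix \ref{app}.

\section{Well-posedness and Minimizing Property}\label{sec:well}
We work with the more general problem
\begin{equation}\label{eq:DI}
\gamma x''+\partial f(x)\ni\xi+F(t,x,x'),\qquad (x(0),x'(0+))=z=(x_0,u_0).
\end{equation}
Here $\gamma\in C^1([0,\infty))$ is positive and $\xi\in L^1_{loc}$. The map $F$ is continuous, and Lipschitz in its last two arguments uniformly for bounded $t$. Problem \eqref{eq:ADI} is the case $F(t,x,u)=-(\mu+\gamma(t))u$. Since $|\partial\Omega|=0$, almost every admissible initial state belongs to $\Omega\times\HH$.

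\subsection{Energy-conserving solution}
For \eqref{eq:ADI}, the following is \cite[Definition 2.1]{Luo}.

\begin{Def}\label{def}
An \emph{energy-conserving solution} of \eqref{eq:DI}, or simply a \emph{solution}, is a locally Lipschitz curve $x:[0,\infty)\to\dom f$ with $x'\in BV_{loc}$ that takes the initial state $z$ and has two properties. First, for almost every $t$,
\begin{equation}\label{eq:E}
f(x(t))+\frac{\gamma(t)}2\nm{x'(t)}^2=E(t):=f(x_0)+\frac{\gamma(0)}2\nm{u_0}^2+\int_0^t\Big(\dual{\xi+F,x'}+\frac{\gamma'}2\nm{x'}^2\Big)\dd s.
\end{equation}
Second, the measure $\omega:=(\xi+F)\dd t-\gamma\dd x'$ satisfies
\begin{equation}\label{eq:V}
\int_0^T\big(f(y)-f(x)\big)\dd t\ge\int_{(0,T]}\dual{y-x,{\rm d}\omega}\qquad\text{for all }T>0,\ y\in C([0,T];\HH).
\end{equation}
\end{Def}

Condition \eqref{eq:V} is equivalent to the local form
\begin{equation}\label{eq:Vloc}
\int\chi\,\big(f(y)-f(x)\big)\dd t\ge\int\chi\,\dual{y-x,{\rm d}\omega}
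\end{equation}
for all continuous $y$ and all $\chi\in C_c((0,\infty);[0,1])$. To obtain \eqref{eq:Vloc}, test \eqref{eq:V} with $x+\chi(y-x)$ and use convexity. Conversely, \eqref{eq:Vloc} with constant $y$ gives the inequality of measures
\begin{equation}\label{eq:meas}
\big(f(x)-f(a)\big)\dd t\le\dual{x-a,{\rm d}\omega},\qquad a\in\dom f,
\end{equation}
so $\omega(\{t\})\in N_K(x(t))$ for every $t>0$. Now let $\chi\uparrow 1_{(0,T)}$. If the left side of \eqref{eq:V} is finite, then $y(T)\in K$, and the atom at $T$ contributes a nonpositive term.

\begin{lem}\label{lem:basic}
Let $x$ be a solution.
\begin{itemize}
\item[(i)] Identity \eqref{eq:E} holds for every $t$. For every $t>0$,
\[
\nm{x'(t-)}=\nm{x'(t+)},\qquad x'(t-)-x'(t+)\in N_K(x(t)).
\]
\item[(ii)] On an open interval where $x\in\Omega$, the velocity is locally absolutely continuous and the inclusion \eqref{eq:DI} holds almost everywhere.
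\end{itemize}
\end{lem}
\begin{proof}
The jump condition is the statement $\omega(\{t\})\in N_K(x(t))$. Taking $a=x(s)$ in \eqref{eq:meas} gives
\[
\frac1\epsilon\int_s^{s+\epsilon}f(x)\dd t\le f(x(s))+C|\omega|\big((s,s+\epsilon)\big).
\]
By lower semicontinuity, these averages tend to $f(x(s))$ as $\epsilon\to0$. Averaging \eqref{eq:E} then yields $f(x(s))+\frac12\gamma(s)\nm{x'(s+)}^2=E(s)$. The same argument on $(s-\epsilon,s)$ completes (i).

Near a time at which $x\in\Omega$, the function $f$ is $\ell$-Lipschitz around the curve for some $\ell$. Testing \eqref{eq:Vloc} with small continuous perturbations of $x$ gives $|\omega|\le\ell\dd t$ there, so $\omega=p\dd t$. Applying \eqref{eq:meas} to a countable dense set of $a\in\Omega$ shows that $p(t)\in\partial f(x(t))$ for almost every $t$.
\end{proof}

\subsection{The Moreau--Yosida regularization}
Put $f_\lambda(a)=\min_b\{f(b)+\nm{a-b}^2/(2\lambda)\}$ for $\lambda>0$, and $f_0=f$. We use the standard facts that $\nabla f_\lambda$ is Lipschitz, that $0\le f_\lambda\uparrow f$ as $\lambda\downarrow0$, and that
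\begin{equation}\label{eq:MY}
\nabla f_\lambda(a)=\frac{a-\prox_{\lambda f}(a)}\lambda\in\partial f(\prox_{\lambda f}(a)),\qquad \nm{\nabla f_\lambda(a)}\le\dist(0,\partial f(a)).
\end{equation}
For $\lambda>0$, problem \eqref{eq:DI} with $f_\lambda$ in place of $f$ is an ordinary differential equation with a unique global solution $x_\lambda^z$. The next lemma is the compactness argument of \cite{Sch,Pao,Luo}. We include it because we need varying data. It implies existence for every $z\in\Omega\times\HH$.

\begin{lem}\label{lem:comp}
Solutions with data $(f_\lambda,\xi,z)$ satisfy
\begin{equation}\label{eq:bound}
\sup_{[0,T]}\big(\nm x+\nm{x'}+f_\lambda(x)\big)+\Var(x';[0,T])\le C,
\end{equation}
uniformly for $\lambda\ge0$, $z$ in a compact subset of $\Omega\times\HH$, and $\xi$ bounded in $L^1(0,T)$.

Let $x_j$ be solutions with data $(f_{\lambda_j},\xi_j,z_j)$, where $0\le\lambda_j\to0$, $\xi_j\to\xi$ in $L^1_{loc}$, and $z_j\to z\in\Omega\times\HH$. Then a subsequence converges in $W^{1,1}_{loc}$ to a solution with data $(f,\xi,z)$.
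\end{lem}
\begin{proof}
By \eqref{eq:E}, $Q=1+E+\nm x^2$ satisfies $Q'\le C(1+\nm\xi)Q$. This bounds the supremum in \eqref{eq:bound}. Choose $\overline B(a,\rho)\subset\Omega$, and let $M$ bound $f$ on this ball. Testing \eqref{eq:V} with $y=a+\rho\phi$, $\nm\phi\le1$, gives
\[
\rho\,|\omega|((0,T])\le MT+\int_{(0,T]}\dual{x-a,{\rm d}\omega}.
\]
The last integral is bounded, by the definition of $\omega$ and an integration by parts. This proves \eqref{eq:bound}.

By Helly's theorem, along a subsequence, $x_j\to x$ locally uniformly and $x_j'\to x'\in BV_{loc}$ almost everywhere and locally boundedly. Hence $\omega_j\to\omega$ weakly$^*$ and $E_j\to E$ pointwise. By \eqref{eq:E}, $f_{\lambda_j}(x_j)$ converges almost everywhere and locally boundedly to $\Phi:=E-\frac12\gamma\nm{x'}^2$. For each fixed $\lambda>0$ we eventually have $f_{\lambda_j}\ge f_\lambda$, so $\Phi\ge f(x)$ almost everywhere. Lower semicontinuity then gives $x(t)\in\dom f$ for all $t$. Passing to the limit in \eqref{eq:Vloc}, with $f_{\lambda_j}(y)\le f(y)$, we get
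\[
\int\chi\,(f(y)-\Phi)\dd t\ge\int\chi\,\dual{y-x,{\rm d}\omega}.
\]
The choice $y=x$ shows that $\Phi=f(x)$ almost everywhere. Thus \eqref{eq:E} and \eqref{eq:Vloc} hold.

Finally, for small $t$ and large $j$, the points $x_j(t)$ stay in a compact subset of $\Omega$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:MY}, $\nm{x_j'(t)-x_j'(0+)}\le C\int_0^t(1+\nm{\xi_j})\dd s$. Therefore $x'(0+)=u_0$.
\end{proof}

\begin{lem}\label{lem:P}
Let $A\subset\Omega\times\HH$ be compact with $|A|>0$. There is a compactly supported Borel measure $P$ on $A\times C([0,\infty);\HH)$ with the following properties. Its first marginal is Lebesgue measure on $A$. For each $(z,x)\in\supp P$, the curve $x$ is a solution with initial state $z$. For every $T>0$ and every Borel function $\psi\ge0$,
\begin{equation}\label{eq:occ}
\int\!\!\int_0^T\psi(t,x(t),x'(t))\dd t\dd P\le C_T\int_0^T\!\!\int_{\HH\times\HH}\psi(t,a,u)\dd a\dd u\dd t.
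\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:bound}, the closure $X$ of $\{(z,x_\lambda^z):z\in A,\ \lambda>0\}$ under locally uniform convergence is a compact metric space. Let $P_\lambda$ be the image of Lebesgue measure on $A$ under $z\mapsto(z,x_\lambda^z)$, and let $P$ be a weak limit along some $\lambda_j\to0$. Every neighbourhood of a point of $\supp P$ has positive $P_{\lambda_j}$-measure for large $j$. So $\supp P$ consists of solutions, by Lemma \ref{lem:comp}.

The regularized vector field $(u,\gamma^{-1}(\xi+F-\nabla f_\lambda(a)))$ is Lipschitz in $(a,u)$. Its divergence $\gamma^{-1}\operatorname{div}_uF$ is bounded on $[0,T]$ independently of $\lambda$. Liouville's formula therefore gives \eqref{eq:occ} for $P_\lambda$. By the variation bound in \eqref{eq:bound}, convergence in $X$ implies convergence of velocities in $L^1(0,T)$. For $\psi\in C_c$, the inner integral on the left of \eqref{eq:occ} is thus continuous on $X$, and the inequality passes to $P$. As an inequality between Radon measures, it extends to Borel $\psi\ge0$.
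\end{proof}

By inner regularity, the initial states of the paths in a Borel set $G\subset\supp P$ contain a $\sigma$-compact set of Lebesgue measure at least $P(G)$. This lets us pass from statements about $P$ to statements about initial states.

\subsection{Main results and proofs}
\begin{thm}\label{thm:main}
For almost every $z\in\Omega\times\HH$ the following hold.
\begin{itemize}
\item[(i)] Problem \eqref{eq:DI} has exactly one energy-conserving solution $x$ on $[0,\infty)$.
\item[(ii)] In each bounded time interval, $x$ meets $\partial\Omega$ finitely many times. At each such time $s$, the set $K$ has a unique outer unit normal $\nu$ at $x(s)$, and
\begin{equation}\label{eq:refl}
\dual{x'(s-),\nu}>0,\qquad x'(s+)=x'(s-)-2\dual{x'(s-),\nu}\nu.
\end{equation}
\item[(iii)] Every sequence $x_j$ as in Lemma \ref{lem:comp} converges to $x$ in $W^{1,1}_{loc}$. In particular, the whole family $x_\lambda^z$ converges to $x$ as $\lambda\to0$.
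\end{itemize}
\end{thm}

\begin{rem}
By (ii) and Lemma \ref{lem:basic}, these solutions satisfy the inclusion pointwise for almost every $t$. In \cite[Theorem 2.1]{Luo} this is obtained when $\dom f=\HH$.
\end{rem}

\begin{thm}\label{thm:generic}
For every $z\in\Omega\times\HH$, the perturbations $\xi$ for which \eqref{eq:DI} has exactly one solution form a dense $G_\delta$ subset of $L^1_{loc}$.
\end{thm}

Both proofs use the following criterion. It involves only one of the two solutions, and it allows $x(s)\in\partial\Omega$.

\begin{lem}\label{lem:crit}
Let $x,y$ be solutions with $x(s)=y(s)$ and $x'(s+)=y'(s+)$. Suppose that $\dist(x(t),\HH\setminus\Omega)\ge c(t-s)$ for $t>s$ close to $s$, and that
\begin{equation}\label{eq:crit}
\lim_{\tau\downarrow0}\ \liminf_{r\downarrow0}\ \frac1r\int_s^{s+\tau}\osc\big(x(t),r(t-s)\big)\dd t=0.
\end{equation}
Then $x=y$ on $[s,s+\tau]$ for some $\tau>0$.
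\end{lem}
\begin{proof}
Since $\nm{y(t)-x(t)}=o(t-s)$, both curves lie in $\Omega$ on $(s,s+\tau]$ for small $\tau\le1$. There $w=y'-x'$ is locally absolutely continuous, and $w(s+)=0$. Suppose that $\nm w$ reaches a level $r\in(0,c)$ in this interval. Up to the first such time, $\nm{y(t)-x(t)}\le r(t-s)$. Subtracting the two inclusions and integrating gives
\[
r\le C\tau r+C\int_s^{s+\tau}\osc\big(x(t),r(t-s)\big)\dd t,
\]
with $C$ independent of $r$ and $\tau$. By \eqref{eq:crit}, we can fix $\tau$ so small that this fails along a sequence $r\to0$. Then $\nm w$ reaches none of these levels, so $w=0$.
\end{proof}

Fix $A$ and $P$ as in Lemma \ref{lem:P}, and fix $T>0$. Choose $R$ strictly larger than a common bound for $f(x)$, $\nm x$ and $\nm{x'}$ on $[0,T+1]$, over all solutions starting in $A$. Set
\[
U=\{a\in\Omega:f(a)<R,\ \nm a<R\},\qquad d(a)=\dist(a,\HH\setminus U).
\]
The set $U$ is bounded, open and convex, and $f$ is bounded on it. By convexity, the solutions stay in $\overline U$ up to time $T+1$. They lie on $\partial U$ exactly when they lie on $\partial\Omega$.

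\begin{lem}\label{lem:impact}
For $P$-almost every path $x$, there are finitely many $s\in[0,T]$ with $x(s)\in\partial\Omega$. At each of them, the outer unit normal is unique, \eqref{eq:refl} holds, and $d(x(t))\ge c(t-s)$ for $t>s$ close to $s$. Moreover, every solution $y$ with $(y(s),y'(s-))=(x(s),x'(s-))$ has $y'(s+)=x'(s+)$.
\end{lem}
\begin{proof}
Fix $o\in U$ and let $\varphi(a)=\inf\{\theta>0:a-o\in\theta(U-o)\}$. This function is convex and Lipschitz, and $U=\{\varphi<1\}$. Put $\pi(a)=o+(a-o)/\varphi(a)\in\partial U$. In the coordinates $(\theta,b)=(\varphi(a),\pi(a))$, Lebesgue measure equals $n\theta^{n-1}\dd\theta\dd\sigma(b)$ for a finite measure $\sigma$ on $\partial U$. By Rademacher's theorem and homogeneity, the set
\[
Z=\{(b,u)\in\partial U\times\HH:\ \nabla\varphi(b)\text{ does not exist, or }\dual{\nabla\varphi(b),u}=0\}
\]
is null for $\sigma\otimes{\rm d}u$.

Call $s\in(0,T]$ an \emph{arrival} if $x(s)\in\partial U$ and $x(t)\in U$ for all $t<s$ close to $s$. Its \emph{state} is $(x(s),x'(s-))$. For a relatively open set $W\subset\partial U\times\HH$, define
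\[
S_W(x)=\liminf_{j\to\infty}\ j\,\big|\{t\in[0,T]:1-1/j<\varphi(x(t))<1,\ (\pi(x(t)),x'(t))\in W\}\big|.
\]
Fatou's lemma and \eqref{eq:occ} give $\int S_W\dd P\le C(\sigma\otimes{\rm d}u)(W)$. Let $\Lambda$ be a common Lipschitz constant of the functions $\varphi\circ x$ on $[0,T]$. If $s$ is an arrival with state in $W$, the set of times above contains $(s-1/(j\Lambda),s)$ for all large $j$. So there are at most $\Lambda S_W(x)$ such arrivals. Take first $W=\partial U\times B(0,R)$, and then open sets $W\supset Z$ of arbitrarily small measure. It follows that almost every path has finitely many arrivals, and none with state in $Z$.

Consider an arrival with state $(b,u)\notin Z$, and let $\nu=\nabla\varphi(b)/\nm{\nabla\varphi(b)}$. Then $\dual{u,\nu}>0$. Since $\{0\}\ne N_K(b)\subset N_{\overline U}(b)=\R_+\nu$, we have $N_K(b)=\R_+\nu$. By Lemma \ref{lem:basic}, any solution with this incoming state leaves with a velocity $u-\beta\nu$ of norm $\nm u$. Hence $\beta=0$ or $\beta=2\dual{u,\nu}$. The first value would take the solution out of $K$, so \eqref{eq:refl} holds.

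Consequently $1-\varphi(x(t))\ge c(t-s)$ just after $s$, which gives the bound on $d$ because $\varphi$ is Lipschitz. In particular the path returns to $U$ at once, and its next contact with $\partial U$ is again an arrival. The first contact is an arrival since $x_0\in U$. As there are finitely many arrivals, they exhaust the contacts in $[0,T]$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
For $0<\epsilon\le\infty$, let
\[
I_\epsilon(x)=\liminf_{j\to\infty}\ j\int_{\{t\in[0,T]:\ 0<d(x(t))<\epsilon\}}\osc\big(x(t),d(x(t))/j\big)\dd t.
\]
Let $m=\Delta f$ be the distributional Laplacian of $f$ in $\Omega$. Fatou's lemma, \eqref{eq:occ} and Lemma \ref{lem:weight} give
\[
\int I_\epsilon\dd P\le C\int_{\{0<d<2\epsilon\}}d\dd m.
\]
The right side is finite for $\epsilon=\infty$ and tends to zero with $\epsilon$. Since $I_\epsilon$ is monotone in $\epsilon$, almost every path satisfies
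\begin{equation}\label{eq:good}
I_\infty(x)<\infty,\qquad\lim_{\epsilon\to0}I_\epsilon(x)=0.
\end{equation}

Fix a path $x$ that satisfies \eqref{eq:good} and the conclusions of Lemma \ref{lem:impact}. Let $y$ be any solution with the same initial state. Let $[0,s]$ be the largest initial subinterval of $[0,T]$ on which $x=y$, and suppose $s<T$.

If $x(s)\in\Omega$, neither velocity jumps at $s$, so $x'(s+)=y'(s+)$. Moreover $d(x(t))\ge c$ near $s$. For small $\tau$, this gives $r(t-s)\le(r\tau/c)\,d(x(t))$ on $[s,s+\tau]$. The lower limit in \eqref{eq:crit} is therefore at most $\tau I_\infty(x)/c$.

If $x(s)\in\partial\Omega$, then $s>0$ and the incoming states agree. By Lemma \ref{lem:impact}, $x'(s+)=y'(s+)$, and $c(t-s)\le d(x(t))<R\tau$ on $(s,s+\tau]$ for small $\tau$. The lower limit in \eqref{eq:crit} is therefore at most $I_{R\tau}(x)/c$.

In both cases \eqref{eq:good} implies \eqref{eq:crit}, and Lemma \ref{lem:crit} contradicts the choice of $s$. So $x=y$ on $[0,T]$. Taking countably many $T\to\infty$ and compact sets $A$ that exhaust $\Omega\times\HH$ proves (i) and (ii). Part (iii) follows from (i) and Lemma \ref{lem:comp}, applied to every subsequence. \qed

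\medskip\noindent{\bf Proof of Theorem \ref{thm:generic}.}
For each integer $j\ge1$, consider those $\xi$ that admit two solutions at distance at least $1/j$ in $C([0,j];\HH)$. They form a closed set by Lemma \ref{lem:comp}. Hence the uniqueness set is a $G_\delta$.

To prove density, fix $\xi$ and a small $\theta>0$. For $a,b\in B(0,1)$, consider the curves
\[
x_{a,b}(t)=x_0+tu_0+t^{3/2}a+t^2b,\qquad 0\le t\le\theta.
\]
They stay well inside a ball around $x_0$ on which $f$ is Lipschitz. We claim that, for small $r$,
\begin{equation}\label{eq:fan}
\int_{B(0,1)}\osc(x_{a,b}(t),rt)\dd a\le Crt^{-1/2}.
\end{equation}
If $r\ge t^{1/2}$, this holds because the oscillation is bounded. Otherwise put $\rho=t^{3/2}>rt$ and $q=x_{0,b}(t)$. By Lemma \ref{lem:osc} and Fubini's theorem, the integral is at most $C\rho^{-n}rt\,m(B(q,3\rho))$. Testing $m=\Delta f$ with a cutoff function gives $m(B(q,3\rho))\le C\rho^{n-1}$, and \eqref{eq:fan} follows.

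By Fatou's lemma, for almost every $(a,b)$ the quantity
\[
J_\tau=\liminf_{j\to\infty}\ j\int_0^\tau\osc(x_{a,b}(t),t/j)\dd t
\]
is finite at $\tau=\theta$ and tends to zero with $\tau$. This gives \eqref{eq:crit} at $s=0$. It also gives \eqref{eq:crit} at $0<s<\theta$, where the lower limit is at most $\tau J_\theta/s$.

The affine map $(a,b)\mapsto(x_{a,b}(\theta),x_{a,b}'(\theta))$ is invertible. By Theorem \ref{thm:main} with initial time $\theta$, we can choose $(a,b)$ as above so that the solution from this state is unique on $[\theta,\infty)$. Write $x=x_{a,b}$, and let $p(t)$ be the subgradient of least norm at $x(t)$. Define $\tilde\xi=\gamma x''+p-F(t,x,x')$ on $(0,\theta)$ and $\tilde\xi=\xi$ afterwards. The chain rule gives \eqref{eq:E} on $[0,\theta]$, so $x$ followed by its continuation is a solution for $\tilde\xi$. By Lemma \ref{lem:crit}, every solution for $\tilde\xi$ agrees with it on $[0,\theta]$, and hence for all time. Finally, $\nm{\tilde\xi-\xi}_{L^1}\le C\sqrt\theta+\int_0^\theta\nm\xi\dd t$, which tends to zero with $\theta$. \qed

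\subsection{Minimizing property}
The Lyapunov function of \cite{Luo} can be differentiated without regularization. Its decay therefore extends to all solutions, including those with exceptional initial states.

\begin{thm}\label{thm:decay}
Let $f-\frac\mu2\nm\cdot^2$ be convex, let $x$ be any solution of \eqref{eq:ADI}, and set $\mathcal L=f(x)+\frac\gamma2\nm{x+x'-x^*}^2$. For every $t\ge0$,
\[
\mathcal L(t)\le e^{-t}\bigg(\sqrt{\mathcal L(0)}+\int_0^t\frac{e^{s/2}\nm{\xi(s)}}{\sqrt{2\gamma(s)}}\dd s\bigg)^2.
\]
\end{thm}
\begin{proof}
Assume $x^*=0$. Test \eqref{eq:Vloc} with $y=(1-\theta)x$, use strong convexity, divide by $\theta$ and let $\theta\downarrow0$. This gives $\dual{x,{\rm d}\omega}\ge(f(x)+\frac\mu2\nm x^2)\dd t$. By Lemma \ref{lem:basic}, $\mathcal L=E+\gamma\dual{x,x'}+\frac\gamma2\nm x^2$ at every time. Also $E'=\dual{\xi,x'}-\frac{\mu+3\gamma}2\nm{x'}^2$. Hence, as measures,
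\begin{align*}
{\rm d}\mathcal L&=\Big(\dual{\xi,x+x'}-\frac\gamma2\nm{x+x'}^2-\frac\mu2\nm{x'}^2+\frac\mu2\nm x^2\Big)\dd t-\dual{x,{\rm d}\omega}\\
&\le\big(-\mathcal L+\nm\xi\sqrt{2\mathcal L/\gamma}\,\big)\dd t.
\end{align*}
With $k(s)=e^{s/2}\nm{\xi(s)}/\sqrt{2\gamma(s)}$ and $\epsilon>0$, we obtain
\[
e^t\mathcal L(t)\le G(t):=\mathcal L(0)+\epsilon+2\int_0^tk(s)\sqrt{e^s\mathcal L(s)}\dd s.
\]
Thus $(\sqrt G)'\le k$. Integrate and let $\epsilon\to0$.
\end{proof}

\section{Stability and the Inexact Accelerated Algorithms}\label{sec:algo}
In this section $\dom f=\HH$.

\subsection{Inexact solutions}
\begin{Def}
Let $\delta\ge0$. An absolutely continuous pair $(y,u)$ on a compact interval $I$ is a \emph{$\delta$-solution} if there are $p,e$ with $\int_I\nm e\dd t\le\delta$ such that, almost everywhere,
\[
\nm{y'-u}\le\delta,\qquad \gamma u'+p=\xi+F(t,y,u)+e,\qquad p\in\partial f\big(\overline B(y,\delta)\big).
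\]
\end{Def}

\begin{thm}\label{thm:lip}
Let $T>0$. For almost every $z$ there is $L\in[1,\infty)$ with the following property. If $0<\delta\le1/L$ and $(y,u)$ is a $\delta$-solution on $[0,T']\subset[0,T]$ with $\nm{y(0)-x_0}+\nm{u(0)-u_0}\le\delta$, then the solution $x$ of \eqref{eq:DI} satisfies
\[
\nm{y(t)-x(t)}+\nm{u(t)-x'(t)}\le L\delta,\qquad 0\le t\le T'.
\]
For every compact set $A$ and every $M\ge2$, one can take $L=M$ for all $z\in A$ outside a set of measure at most $C/\ln M$, where $C$ does not depend on $M$.
\end{thm}

\begin{rem}
By \eqref{eq:MY} and \eqref{eq:bound}, $(x_\lambda^z,(x_\lambda^z)')$ is a $C\lambda$-solution. So the regularization error is $O(\lambda)$ in $C^1([0,T];\HH)$ for almost every $z$.
\end{rem}

For the proof we use the norm $\nm{(a,u)}_\tau=\max\{\nm a,\tau\nm u\}$.

\begin{lem}\label{lem:trap}
There is $\kappa\in(0,1/8)$, depending only on $\gamma$, $F$ and $T$, with the following property. Let $I\subset[0,T]$ be a compact interval of length at most $\tau\le\kappa$, let $r>0$, and let $x$ be a solution with
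\begin{equation}\label{eq:small}
\int_I\osc(x(t),r)\dd t\le\kappa r/\tau.
\end{equation}
Let $(y,u)$ be a $\delta$-solution on $I$ with $\delta\le\kappa r$. If $D=\nm{(y-x,u-x')}_\tau$ is at most $r/8$ at some time in $I$, then $D\le r/2$ on all of $I$.
\end{lem}
\begin{proof}
Consider the largest subinterval containing that time on which $D\le r/2$. There $\overline B(y,\delta)\subset\overline B(x,r)$. Subtracting the two equations and integrating, forwards or backwards, gives
\[
\tau\nm{u-x'}\le\frac r8+C\tau\Big(\frac{\kappa r}\tau+\delta+\tau\Big(r+\frac r\tau\Big)\Big)\le\frac r8+4C\kappa r\le\frac r4
\]
if $\kappa$ is small. It follows that $\nm{y-x}\le r/8+r/4+\tau\delta<r/2$. So $D<r/2$ on the subinterval, and by continuity the subinterval is $I$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lip}.}
Take $A$ and $P$ as in Lemma \ref{lem:P}. Divide $[0,T]$ into $N$ intervals of length $\tau=T/N$, with $N$ large, and fix one of them, $I$. Call a path $x$ in $\supp P$ \emph{bad} if \eqref{eq:small} fails for some $r\in(0,1]$. We claim that the bad paths lie in a Borel set of $P$-measure at most $C\tau^2$.

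Since $\osc(x(t),1)\le C$, every failing radius is at most $C\tau^2$. For each bad $x$, choose a failing radius $r_x$ larger than half the supremum of its failing radii. For large $N$ we have $48r_x\le1$, so \eqref{eq:small} holds at $r=48r_x$. Define the tubes
\[
\mathcal T(x,r)=\{(t,a,u):t\in I,\ \nm{(a-x(t),u-x'(t))}_\tau\le r\}.
\]
Apply Vitali's selection to the tubes $\mathcal T(x,2r_x)$: go through the dyadic ranges of $r_x$ in decreasing order, and each time add a maximal family of tubes disjoint from each other and from those already chosen. This yields countably many disjoint tubes $\mathcal T(x_i,2r_i)$, where $r_i=r_{x_i}$, such that each $\mathcal T(x,2r_x)$ meets one of them with $r_x\le2r_i$.

At a time when these two tubes meet, $\nm{(x-x_i,x'-x_i')}_\tau\le6r_i$. Apply Lemma \ref{lem:trap} to $x_i$ with $r=48r_i$ and $\delta=0$. It shows that the whole graph of $(x,x')$ over $I$ lies in $\mathcal T(x_i,24r_i)$. By \eqref{eq:occ}, the closed set of paths with this property has $P$-measure at most
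\begin{equation}\label{eq:tube}
C\tau^{-1}|\mathcal T(x_i,24r_i)|\le Cr_i^{2n}\tau^{-n}.
\end{equation}

Let $\mathfrak m={\rm d}t\otimes m\otimes{\rm d}u$, with $m=\Delta f$. Since \eqref{eq:small} fails for $x_i$ at $r_i$, Lemma \ref{lem:osc} gives
\[
\mathfrak m\big(\mathcal T(x_i,2r_i)\big)\ge c\,(r_i/\tau)^n\,r_i^{n-1}\int_I\osc(x_i(t),r_i)\dd t\ge c\,r_i^{2n}\tau^{-n-1}.
\]
The selected tubes are disjoint. Because $r_i/\tau\le C\tau$, they lie in the product of $I$ with a fixed bounded set, whose $\mathfrak m$-measure is at most $C\tau$. Hence $\sum_ir_i^{2n}\tau^{-n}\le C\tau^2$, and summing \eqref{eq:tube} proves the claim.

Now sum over the $N$ intervals. Outside a set of $P$-measure at most $C/N$, condition \eqref{eq:small} holds on every interval and for every $r\le1$. For such a path, and for $\delta\le\kappa4^{-N}$, apply Lemma \ref{lem:trap} on the successive intervals, truncated at $T'$, with $r=4^j\delta/\kappa$, $j=0,1,\dots$. The conclusion on one interval supplies the hypothesis on the next. We obtain
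\[
\nm{y-x}+\nm{u-x'}\le(1+N/T)\,4^N\delta/\kappa\le5^N\delta
\]
for large $N$. Thus $L=5^N$ is admissible outside a subset of $A$ of measure at most $C/N$. Choosing $N=\lfloor\log_5M\rfloor$ gives the quantitative statement, since bounded $M$ can be absorbed in $C$. Letting $M\to\infty$ and enlarging $A$ gives the rest. \qed

\subsection{Rate of convergence}
We return to \eqref{eq:ADI}. Given steps $\alpha_k>0$, set
\[
t_k=\sum_{i<k}\alpha_i,\qquad\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k},\qquad v_0=x_0+u_0.
\]
The inexact accelerated proximal point algorithm (PPA) of \cite[Section 3]{Luo} uses $\eta_k=\gamma_k(1+\alpha_k)+\mu\alpha_k$, $\lambda_k=\alpha_k^2/\eta_k$ and
\begin{equation}\label{eq:PPA}
\begin{gathered}
w_k=x_k+\frac{\gamma_k\alpha_k}{\eta_k}(v_k-x_k),\qquad \hat x_{k+1}=\prox_{\lambda_kf}\big(w_k+\lambda_k\xi(t_k)\big),\\
v_{k+1}=x_{k+1}+\frac{x_{k+1}-x_k}{\alpha_k}.
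\end{gathered}
\end{equation}
For the proximal gradient method (PGM) of \cite[Section 4]{Luo}, take $\xi=0$ and $f=h+g$, where $h,g$ are convex and $\nabla h$ is Lipschitz. It reads
\begin{equation}\label{eq:PGM}
\begin{gathered}
w_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad\hat x_{k+1}=\prox_{\lambda_kg}\big(w_k-\lambda_k\nabla h(w_k)\big),\\
\gamma_k\frac{v_{k+1}-v_k}{\alpha_k}=\mu(w_k-v_{k+1})-\frac{w_k-x_{k+1}}{\lambda_k},
\end{gathered}
\end{equation}
where $\lambda_k\gamma_k(1+\alpha_k)$ equals $\alpha_k^2$ or $2\alpha_k^2$. In both methods $x_{k+1}$ may be any point with $\nm{x_{k+1}-\hat x_{k+1}}\le\varepsilon_k$. This includes the three types of inexact proximal step in \cite{Luo}. It also includes gradient errors, because the proximal map is nonexpansive.

\begin{thm}\label{thm:algo}
Let $\xi$ have bounded variation on $[0,T]$. For almost every $z$ there are $C,\delta_0>0$ with the following property. If $t_N\le T$ and
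\[
\delta:=\max_{k<N}\alpha_k+\sum_{k<N}\varepsilon_k/\alpha_k\le\delta_0,
\]
then the iterates of \eqref{eq:PPA} or \eqref{eq:PGM} and the solution $x$ of \eqref{eq:ADI} satisfy
\[
\max_{k\le N}\big(\nm{x_k-x(t_k)}+\nm{v_k-x_k-x'(t_k)}\big)\le C\delta.
\]
In particular, constant steps $\alpha$ and errors $\varepsilon_k=O(\alpha^3)$ give the error $O(\alpha)$.
\end{thm}
\begin{proof}
Take $z$ and $L$ as in Theorem \ref{thm:lip}, and assume $\delta\le1$. Put $u_k=v_k-x_k$, $\alpha=\max_k\alpha_k$ and $\delta_k=\alpha_k+\varepsilon_k/\alpha_k$. From $\gamma_k=\mu+(\gamma_0-\mu)\prod_{i<k}(1+\alpha_i)^{-1}$ we get $\gamma_k=\gamma(t_k)+O(\alpha)$ and $\gamma_k\ge\gamma_0e^{-T}$. Hence $\lambda_k$ is comparable to $\alpha_k^2$.

Let $R=1+\max_{[0,T]}(\nm x+\nm{x'})$, and suppose $\nm{x_k}+\nm{u_k}\le R$. We claim that there is $p_k\in\partial f(\hat x_{k+1})$ with $p_k=O(1)$ and
\begin{equation}\label{eq:cons}
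\begin{gathered}
\frac{x_{k+1}-x_k}{\alpha_k}=u_k+O(\delta_k),\\
\gamma_k\frac{u_{k+1}-u_k}{\alpha_k}+(\mu+\gamma_k)u_k+p_k=\xi(t_k)+O\big(\alpha_k+\varepsilon_k/\alpha_k^2\big).
\end{gathered}
\end{equation}

For \eqref{eq:PPA}, take $p_k=\xi(t_k)+(w_k-\hat x_{k+1})/\lambda_k$, which is bounded by \eqref{eq:MY}. The definitions give $x_{k+1}-x_k=\alpha_ku_{k+1}$ and
\[
\gamma_k\frac{u_{k+1}-u_k}{\alpha_k}+(\mu+\gamma_k)u_{k+1}=\frac{x_{k+1}-w_k}{\lambda_k}=\xi(t_k)-p_k+O(\varepsilon_k/\alpha_k^2).
\]
So $u_{k+1}-u_k=O(\delta_k)$, and \eqref{eq:cons} follows.

For \eqref{eq:PGM}, applying \eqref{eq:MY} to $g$ gives $w_k-\hat x_{k+1}=O(\lambda_k)$. Take
\[
p_k=(w_k-\hat x_{k+1})/\lambda_k+\nabla h(\hat x_{k+1})-\nabla h(w_k).
\]
Then $G_k:=(w_k-x_{k+1})/\lambda_k=p_k+O(\alpha_k^2+\varepsilon_k/\alpha_k^2)$, and \eqref{eq:cons} follows from
\[
x_{k+1}-x_k=\frac{\alpha_ku_k}{1+\alpha_k}-\lambda_kG_k,\qquad(\gamma_k+\mu\alpha_k)\frac{v_{k+1}-v_k}{\alpha_k}=-\frac{\mu u_k}{1+\alpha_k}-G_k.
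\]

Let $(y,u)$ be the piecewise linear interpolant of $(x_k,u_k)$, and put $p=p_k$ on $(t_k,t_{k+1})$. On this interval, \eqref{eq:cons} gives $\nm{y'-u}+\nm{y-\hat x_{k+1}}\le C\delta_k$. The residual $e$ satisfies
\[
\int_{t_k}^{t_{k+1}}\nm e\dd t\le C(\alpha\alpha_k+\varepsilon_k/\alpha_k)+\alpha\Var(\xi;[t_k,t_{k+1}]).
\]
So if $\nm{x_j}+\nm{u_j}\le R$ for all $j\le k$, then $(y,u)$ is a $C_1\delta$-solution on $[0,t_{k+1}]$, with $C_1$ independent of $k$. When $LC_1\delta\le1$, Theorem \ref{thm:lip} bounds the error at $t_{k+1}$ by $LC_1\delta\le1$. Thus $\nm{x_{k+1}}+\nm{u_{k+1}}\le R$, and induction completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
All examples concern \eqref{eq:ADI} with $\mu=0$ and $\gamma_0=1$.

\smallskip\noindent$\bullet$ {\bf The exceptional set can contain a hypersurface.}
Let $f(a)=\frac12\nm a^2$ on $\R^2_+$, $f=+\infty$ elsewhere, and $\xi=0$. Let $x_0\in\Omega$, and let $u_0$ be parallel to $x_0$, for instance $u_0=0$. Initially $x(t)=\phi(t)x_0$, where $\phi''+\phi'+e^t\phi=0$. This equation is oscillatory, so $x$ reaches the corner with nonzero speed. By Definition \ref{def}, it may continue as $|\phi(t)|a$ for any $a\in\R^2_+$ with $\nm a=\nm{x_0}$. So Theorem \ref{thm:main} does not extend to all initial states, nor to almost all states at rest. Theorem \ref{thm:generic} does apply to these states.

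\smallskip\noindent$\bullet$ {\bf Finite objectives also have exceptional states.}
Let $f(a)=|a|$ on $\mathbb C$ and $x(t)=t^{2+2i}/20$. This is a solution with $z=0$ for $\xi=e^{-t}(x''+x')+t^{2i}$. As $t\downarrow0$, $|\xi(t)|\to|0.9+0.3i|<1$. So there is a second solution that stays at the origin for a positive time.

\smallskip\noindent$\bullet$ {\bf Limits of Theorem \ref{thm:algo}.}
For $f=0$ and $\xi=0$, the exact scheme \eqref{eq:PPA} with constant step gives $u_k=(1+\alpha)^{-k}u_0$, while $x'(t)=e^{-t}u_0$. The order one is therefore optimal. For the indicator function of $[0,\infty)$ and $u_0<-x_0<0$, the same scheme stops at the origin, while the solution reflects. So the assumption $\dom f=\HH$ cannot be omitted.

\appendix
\section{Some Auxiliary Estimates}\label{app}
We use three standard facts \cite[Chapters 5 and 6]{EG}. The gradient of a convex function belongs to $BV_{loc}(\Omega)$. Its derivative is a positive semidefinite matrix of measures, so $m=\Delta f$ is a nonnegative Radon measure with $|D^2f|\le C_nm$. Finally, the Poincar\'e inequality holds for $BV$ functions on balls. Local bounds like the first lemma are familiar for monotone maps; compare \cite{AA}.

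\begin{lem}\label{lem:osc}
If $\overline B(a,2r)\subset\Omega$, then $\osc(a,r)\le C_nr^{1-n}m(B(a,2r))$.
\end{lem}
\begin{proof}
Let $q$ be the mean of $\nabla f$ on $B(a,2r)$. Take $b\in\overline B(a,r)$ and $p\in\partial f(b)$. The sector
\[
\{w\in B(b,r):\dual{w-b,p-q}\ge\tfrac12\nm{w-b}\nm{p-q}\}
\]
has measure at least $c_nr^n$. By monotonicity, $\dual{\nabla f(w)-q,w-b}\ge\dual{p-q,w-b}$. So $\nm{\nabla f(w)-q}\ge\frac12\nm{p-q}$ almost everywhere in the sector. Therefore
\[
\nm{p-q}\le C_nr^{-n}\int_{B(a,2r)}\nm{\nabla f-q}\dd w\le C_nr^{1-n}m(B(a,2r)).\qedhere
\]
\end{proof}

The measure $m$ may have infinite mass near the boundary. Weighting it by the distance to the boundary makes the mass finite.

\begin{lem}\label{lem:weight}
Let $U\subset\Omega$ be bounded, open and convex, let $f$ be bounded on $U$, and put $d=\dist(\cdot,\HH\setminus U)$. Then $\int_Ud\dd m<\infty$. For $0<r\le1/4$ and $0<\epsilon\le\infty$,
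\[
\int_{\{0<d<\epsilon\}}\osc(a,rd(a))\dd a\le C_nr\int_{\{0<d<2\epsilon\}}d\dd m.
\]
\end{lem}
\begin{proof}
On any segment in $U$, the convex function $f$ has variation at most $2(\sup_Uf-\inf_Uf)$. Fubini's theorem in each coordinate direction gives $\int_U\nm{\nabla f}\dd a<\infty$. For $\theta>0$, the function $(d-\theta)_+$ is Lipschitz with compact support in $U$, so
\[
\int(d-\theta)_+\dd m=-\int_{\{d>\theta\}}\dual{\nabla d,\nabla f}\dd a\le\int_U\nm{\nabla f}\dd a.
\]
Letting $\theta\downarrow0$ proves the first claim.

If $\nm{b-a}<2rd(a)$, then $\frac12d(a)<d(b)<\frac32d(a)$, and hence $a\in B(b,4rd(b))$. By Lemma \ref{lem:osc} and Fubini's theorem, the integral in the second claim is at most
\[
C_n\int_{\{0<d<2\epsilon\}}(rd(b))^{1-n}\,|B(b,4rd(b))|\dd m(b)\le C_nr\int_{\{0<d<2\epsilon\}}d\dd m.\qedhere
\]
\end{proof}

\end{document}
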